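# Rate-Optimal Forests of K Honest Trees for Bivariate and Separable Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

A forest averages $K$ axis-parallel regression trees, each of which predicts by its cell means. We study the smallest excess mean integrated squared error that is attainable with $K$ and the dimension $d$ fixed, when the partitions are independent of the $n$ observations that supply the means. Suppose the regression function is $C^2$ and has a point where no partial derivative vanishes, and the noise variance is bounded above and away from zero. Then the error is at least of order
$$n^{-4/(d+\lceil d/K\rceil+4)}.$$
Under a positive Lipschitz design density on the cube, this order is attained for every such function if $d=2$ or $(d,K)=(3,2)$, and for every additive one if $K=2$. In the plane, a second tree therefore improves the optimal rate from $n^{-1/2}$ to $n^{-4/7}$, and no larger fixed number improves it further. For general $d$ and $K$ the order is attained for functions $\varphi(\sum_j g_j(x_j))$ with non-vanishing $g_j'$, provided that the density tapers at the boundary or $\min(K,d)\le4$. Without separability, and with a positive Lipschitz density, two trees still improve on the single-tree exponent for every $d\ge2$, although our bounds then do not match in general.

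**Keywords:** Regression Trees; Honest Forests; Partitioning Estimators; Bias Cancellation; Rates of Convergence.
**JEL codes:** C14; C38.

## 1 Introduction

The usual remedy for the limited accuracy of a regression tree is to average several of them (Breiman 2001). Mohlin (2018) asked how accurate one tree can be when its cells are optimally adapted to the distribution of the data. This paper asks the same question about an average of $K$ trees, with $K$ fixed.

One might expect a fixed number of trees to affect only the constant in the error. This is so when the trees are drawn independently. It is false when they are designed together, as a simple example shows.

Let the regression function be $m(u,v)=u+v$, with a uniform design. Divide the square into diagonal strips $kH\le v-u<(k+1)H$. The first tree cuts each strip into thin horizontal cells, and the second cuts it into thin vertical cells. Ignoring the thickness of the cells and the edge of the square, the two cell means at $(u,v)$ are
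$$2v-(k+\tfrac12)H\qquad\text{and}\qquad 2u+(k+\tfrac12)H .$$
Each has a bias of order $H$, but their average is exactly $u+v$.

Two constraints limit this effect. First, a forest with bias $\varepsilon$ needs, in each direction, some tree whose cells have width of order $\varepsilon$. Hence some tree has $r=\lceil d/K\rceil$ such sides. Second, cell averaging is an orthogonal projection, and this forces the remaining sides to be of order at most $\sqrt\varepsilon$. Together these constraints give the lower bound $n^{-4/(d+r+4)}$ (Theorem 1).

We show that the bound is attained in the following cases (Theorems 2 and 3). All the functions in the table are $C^2$.

| Regression function | Design density | Trees | Rate |
|---|---|---|---|
| any, $d=2$ | positive, Lipschitz | $K\ge2$ | $n^{-4/7}$ |
| any, $d=3$ | positive, Lipschitz | $K=2$ | $n^{-4/9}$ |
| pairwise separable, e.g. additive | positive, Lipschitz | $K=2$ | $n^{-4/(d+\lceil d/2\rceil+4)}$ |
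| $\varphi(\sum_jg_j(x_j))$, $g_j'\neq0$ | tapered; also positive Lipschitz if $\min(K,d)\le4$ | any $K$ | $n^{-4/(d+\lceil d/K\rceil+4)}$ |

The construction bends the strips to suit the gradient and lets them branch near the boundary. For an arbitrary $C^2$ function and a positive Lipschitz density, it gives a rate that is slower than the lower bound but polynomially faster than the single-tree rate (Theorem 4). The partitions can be learned from a separate sample (Theorem 5).

The closest earlier results concern a single tree. Mohlin (2018) reports a pointwise rate of $n^{-2/3}$. His expansion makes the bias proportional to the volume of a cell, which is appropriate only when $d=1$. For the integrated error the rate is $n^{-2/(d+2)}$. See Cattaneo and Farrell (2013) for regular partitions, and Tan, Agarwal and Yu (2022) for a lower bound over all honest trees in additive models. The last authors report experiments suggesting that forests escape their bound. Vu and Watson (2026) argue, in their setting, that adding trees does not overcome it.

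Averaging is known to reduce bias. For shifted histograms (Scott 1985), purely random forests (Arlot and Genuer 2014) and Mondrian forests (Mourtada, Gaïffas and Scornet 2020), however, a better exponent requires the number of partitions to grow as a power of $n$. Sums of trees with jointly fitted leaves (Tan et al. 2022) and signed combinations of anisotropic grids (Griebel, Schneider and Zenger 1992) also improve rates, but they are not averages of cell means. We know of no earlier result in which a bounded number of averaged honest trees improves the exponent.

Two ideas are borrowed from other fields. The pairing of trees is in the spirit of antithetic variates (Hammersley and Morton 1956). The refinement of strips toward a boundary is modelled on the branching patterns of Kohn and Müller (1994).

## 2 Model

### 2.1 Data

The observations $(X^s,Y^s)$, $s=1,\dots,n$, are i.i.d. copies of $(X,Y)\in[0,1]^d\times\mathbb R$, where $d\ge2$. The regression function $m(x)=\mathbb E[Y|X=x]$ belongs to $C^2([0,1]^d)$, and
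$$\mathbb E[Y^2|X]\le B^2,\qquad \operatorname{Var}(Y|X)\ge\sigma_0^2>0 .$$
We call $m$ *nondegenerate* if there is a point at which all its $d$ partial derivatives are nonzero.

The density of $X$ is
$$f=f_0\pi,\qquad \pi(x)=\prod_{j=1}^d[x_j(1-x_j)]^{\nu},$$
where $f_0$ is positive and Lipschitz on the closed cube and $\nu\ge0$. The case $\nu=0$ is that of a positive Lipschitz density. We call the design *tapered* if $\nu\ge1$. The norm and inner product of $L^2(f)$ are written $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$.

### 2.2 Trees and Forests

A tree is a partition of the cube into finitely many boxes of positive volume, obtained by recursive axis-parallel splits. Unlike Mohlin (2018), we do not constrain the relative sizes of the cells.

For a cell $\mathcal C$, put $p_{\mathcal C}=\Pr(X\in\mathcal C)$ and $\mu_{\mathcal C}=\mathbb E[Y|X\in\mathcal C]$, and let $N_{\mathcal C}$ be the number of observations in it. The tree predicts the mean response in $\mathcal C$ if $N_{\mathcal C}\ge1$, and the mean of all responses otherwise.

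A forest $\mathcal F$ consists of $K$ trees, not necessarily distinct, with predictions $\hat m_1,\dots,\hat m_K$. It predicts $\hat m=K^{-1}\sum_i\hat m_i$. Let $P_i$ be the orthogonal projection in $L^2(f)$ onto the functions that are constant on the cells of tree $i$, and put $\bar P=K^{-1}\sum_iP_i$.

### 2.3 Prediction Error and Optimality

The mean integrated squared error, net of irreducible noise, and its optimal value are
$$R(\mathcal F,n)=\mathbb E\|\hat m-m\|^2,\qquad R_K(n)=\inf_{\mathcal F}R(\mathcal F,n).$$
The infimum is over all deterministic forests of $K$ trees. These may depend on $n$ and on the distribution.

We call a forest *honest* if its $K$ partitions are jointly independent of the $n$ observations, for instance because they were grown on another sample (cf. Athey and Imbens 2016). Conditioning on the partitions shows that every honest forest has error at least $R_K(n)$.

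The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $n$ or on the scale $H$ of a construction.

## 3 Results

### 3.1 Preliminary Results

Two lemmas reduce the upper bounds to geometry.

**Lemma 1** *If each tree has at most $k$ cells, then $R(\mathcal F,n)\le2\|m-\bar Pm\|^2+12B^2k/n$.*

Let $c_i(x)$ be the centroid, under the weight $\pi$, of the cell of tree $i$ that contains $x$. Put $\bar c=K^{-1}\sum_ic_i$.

**Lemma 2** *If all cells have diameter at most $D$, then*
$$\big|m(x)-\bar Pm(x)-\nabla m(x)\cdot(x-\bar c(x))\big|\le CD^2 .$$
*The constant depends only on $d$, $f_0$ and the $C^2$ norm of $m$.*

The term $\nabla m(x)\cdot(x-\bar c(x))$ is the forest's version of the first-order bias that Mohlin identifies as the difference between trees and kernels. It vanishes whenever $x-\bar c(x)$ is orthogonal to the gradient, even if $\bar c(x)$ is far from $x$. The constructions below use this freedom.

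### 3.2 A Lower Bound

**Theorem 1** *If $m$ is nondegenerate, there is $c>0$, independent of $K$ and $n$, such that*
$$R_K(n)\ge c\,K^{-2}\,n^{-4/(d+\lceil d/K\rceil+4)}\qquad\text{for all }K,n\ge1 .$$

For $K=1$ this is the rate $n^{-2/(d+2)}$, which a regular grid attains. The theorem also shows that $n^{o(1)}$ honest trees cannot have an exponent above $4/(d+5)$.

Independent randomisation is more limited. The next statement combines Theorem 1 with the standard decomposition of the error of a finite forest (Arlot and Genuer 2014; Scornet 2016).

**Corollary 1** *Let $m$ be nondegenerate. Suppose that the partitions of a forest are i.i.d. given some auxiliary data, and that the partitions and auxiliary data together are independent of the $n$ observations. Then the error is at least $cK^{-1}n^{-2/(d+2)}$.*

### 3.3 Optimal Forests

#### 3.3.1 Two Trees

Put $J=\lfloor d/2\rfloor$. Call $m$ *pairwise separable* if
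$$m(x)=\Phi\big(g_1(x_1,x_2,x_*),\dots,g_J(x_{2J-1},x_{2J},x_*),\,x_*\big)\tag{1}$$
for $C^2$ functions $\Phi,g_1,\dots,g_J$. Here $x_*=x_d$ if $d$ is odd, and $x_*$ is absent if $d$ is even.

Every $C^2$ function of two or three variables has this form. So does every additive or single-index function with $C^2$ components. No monotonicity is required.

**Theorem 2** *Let $\nu=0$, let $m$ be pairwise separable, and fix $K\ge2$. Then*
$$R_K(n)\le C\,n^{-4/(d+\lceil d/2\rceil+4)} .$$
*If $m$ is nondegenerate, and $K=2$ or $d=2$, this is the exact order of $R_K(n)$.*

In the plane, two coordinated trees thus reach $n^{-4/7}$. By Corollary 1, for nondegenerate $m$ it takes at least of order $n^{1/14}$ independently drawn honest trees to match them.

#### 3.3.2 Any Number of Trees

Call $m$ an *index model* if
$$m(x)=\varphi\big(g_1(x_1)+\dots+g_d(x_d)\big),\tag{2}$$
where $\varphi$ and the $g_j$ are $C^2$ and no $g_j'$ vanishes on $[0,1]$.

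**Theorem 3** *Let $m$ be a non-constant index model and fix $K\ge1$. Suppose that $\nu\ge1$ or $\min(K,d)\le4$. Then*
$$R_K(n)\asymp n^{-4/(d+\lceil d/K\rceil+4)} .$$

Under a tapered design, the exponent therefore rises from $2/(d+2)$ at $K=1$ to $4/(d+5)$ at $K=d$, and then stays constant.

#### 3.3.3 Without Separability

**Theorem 4** *Let $\nu=0$ and fix $K\ge2$. For every $m\in C^2([0,1]^d)$,*
$$R_K(n)\le C\,n^{-6/(2d+\lceil d/2\rceil+6)} .$$

The single-tree exponent is $6/(3d+6)$, and $\lceil d/2\rceil<d$. Hence, when $\nu=0$, the ratio $R_2(n)/R_1(n)$ tends to zero polynomially fast for every nondegenerate $m$.

### 3.4 Forests Built from Data

The forests above depend on $m$. Fix $A\ge1$, and let $\mathcal M$ be the class of functions covered by one of Theorems 2–4, subject to the following bounds. The functions in (1), the functions in (2), or $m$ itself, respectively, have $C^2$ norm at most $A$. In (2), also $|g_j'|\ge1/A$.

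**Theorem 5** *Let $\nu$ and $K$ satisfy the conditions of the corresponding theorem. There is a rule, depending only on $\mathcal M$, $\nu$ and $K$, that builds $K$ trees from an independent auxiliary sample of size $n$. The resulting honest forest satisfies the upper bound of that theorem uniformly over $m\in\mathcal M$.*

The rule designs the trees for a pilot estimate, as is done for the born-again trees of Breiman and Shang (1996). It shows that the rates can be attained without knowing $m$. We make no claim about computational efficiency.

## 4 Discussion

Local linear regression has error of order $n^{-4/(d+4)}$ for $C^2$ functions. Away from the boundary, Mondrian forests reach this rate with about $n^{2/(d+4)}$ trees (Mourtada, Gaïffas and Scornet 2020). In the cases where our bounds match, the best forest of $K$ trees has the rate that local linear regression would have in dimension $d+\lceil d/K\rceil$. A single tree doubles the dimension, whereas $d$ trees add only one to it.

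Piecewise constants on $N$ suitably oriented convex cells approximate a smooth function to order $N^{-2/(d+1)}$ (Davydov 2012). Balancing the square of this against a variance $N/n$ gives $n^{-4/(d+5)}$. Theorem 3 obtains the same rate by averaging $d$ axis-parallel trees.

Averaging a fixed number of honest trees does not remove the curse of dimensionality, since Theorem 1 applies even to linear functions. Sums of an unrestricted number of trees with jointly fitted leaves behave differently. They reach $n^{-2/3}$, up to logarithms, under a bound on mixed variation (Ki and Guntuboyina 2026).

## 5 Binary Outcomes

Let $Y\in\{0,1\}$, and suppose that $m(x)=\Pr(Y=1|X=x)$ takes values in $(0,1)$. The moment conditions then hold with $B=1$ and $\sigma_0^2=\min m(1-m)$, so all the results apply to the estimation of class probabilities.

In particular, logit and probit models with nonzero slopes are index models. Under the conditions of Theorem 3, the best forest of $K$ trees estimates their probabilities with error of exact order $n^{-4/(d+\lceil d/K\rceil+4)}$.

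## 6 Conclusion

A fixed number of honest trees can improve the rate of convergence, and in the bivariate and separable cases above we have found the exact improvement. Three questions remain open:

- the exact rate for general $C^2$ functions when $d\ge4$, or when $d=3$ and $K\ge3$;
- the exact rate for index models under a positive density when $\min(K,d)\ge5$;
- lower bounds when some partition depends on responses that are used in the cell means, which Theorem 1 does not cover.

## 7 Appendix

### 7.1 Proofs: Preliminaries

**Proof of Lemma 1.** Given $N_{\mathcal C}\ge1$, the prediction in $\mathcal C$ has mean $\mu_{\mathcal C}$ and variance at most $B^2/N_{\mathcal C}$. Given $N_{\mathcal C}=0$, its mean squared distance from $\mu_{\mathcal C}$ is at most $4B^2$. For a binomial variable $N$ with parameters $n$ and $p$,
$$\mathbb E\frac{\mathbf 1\{N\ge1\}}{N}\le\mathbb E\frac2{N+1}\le\frac2{np},\qquad \Pr(N=0)\le\frac1{np}.$$
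Multiplying by $p_{\mathcal C}$ and summing over cells gives $\mathbb E\|\hat m_i-P_im\|^2\le6B^2k/n$. By convexity, the same bound holds for $\mathbb E\|\hat m-\bar Pm\|^2$. The lemma follows. ∎

**Proof of Lemma 2.** For $x\in\mathcal C$, Taylor's formula gives
$$m(x)-\mu_{\mathcal C}=\nabla m(x)\cdot\big(x-\mathbb E[X|X\in\mathcal C]\big)+O(D^2).$$
Since $f_0$ is positive and Lipschitz, the normalised restrictions of $f$ and $\pi$ to $\mathcal C$ have ratio $1+O(D)$. Their means therefore differ by $O(D^2)$. Average over the trees. ∎

### 7.2 Proofs: The Lower Bound

**Proof of Theorem 1.** Adding a constant to $Y$ does not change the error, so assume $\mathbb Em(X)=0$. Fix a forest. Put $\varepsilon^2=R(\mathcal F,n)$, $\eta=K\varepsilon$ and $r=\lceil d/K\rceil$. We may assume that $\eta$ is below a small constant, since otherwise the claim is immediate. No constant in this proof depends on $K$.

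Call a cell *heavy* if $p_{\mathcal C}\ge1/(2n)$, and *light* otherwise.

*Step 1: there are few heavy cells.* Given the covariates, each $\hat m_i(x)$ is a combination of the responses with non-negative weights. The trees thus have non-negative conditional covariances, and the conditional variance alone gives
$$\varepsilon^2\ge\frac{\sigma_0^2}{K^2}\sum_i\sum_{\mathcal C\text{ in tree }i}p_{\mathcal C}\,\mathbb E\frac{\mathbf 1\{N_{\mathcal C}\ge1\}}{N_{\mathcal C}} .$$
By Cauchy–Schwarz, the expectation is at least $\Pr(N_{\mathcal C}\ge1)^2/(np_{\mathcal C})$. For a heavy cell, $\Pr(N_{\mathcal C}\ge1)\ge1-e^{-1/2}>1/3$. The forest therefore has at most
$$9n\eta^2/\sigma_0^2\tag{3}$$
heavy cells in total.

*Step 2: each tree is moderately accurate.* Let $\bar m_i=\mathbb E\hat m_i$ and $\bar m=K^{-1}\sum_i\bar m_i$. Jensen's inequality gives $\|m-\bar m\|\le\varepsilon$.

If $p_{\mathcal C}<1$, the mean response outside $\mathcal C$ is $-p_{\mathcal C}\mu_{\mathcal C}/(1-p_{\mathcal C})$. Conditioning on whether $\mathcal C$ is empty shows that, on $\mathcal C$,
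$$\bar m_i=\lambda_{\mathcal C}\mu_{\mathcal C},\qquad \lambda_{\mathcal C}=1-(1-p_{\mathcal C})^{n-1}\in[0,1].$$
This also holds if $p_{\mathcal C}=1$, because then $\mu_{\mathcal C}=0$.

Define
$$D_{\mathcal C}=\int_{\mathcal C}(m-\bar m_i)\,m\,f=\int_{\mathcal C}m^2f-\lambda_{\mathcal C}p_{\mathcal C}\mu_{\mathcal C}^2 .$$
Since $2\lambda-\lambda^2\ge\lambda$ on $[0,1]$, we have $D_{\mathcal C}\ge\int_{\mathcal C}(m-\bar m_i)^2f$. A light cell has $\lambda_{\mathcal C}\le1/2$, and hence $D_{\mathcal C}\ge\frac12\int_{\mathcal C}m^2f$.

The sum of $D_{\mathcal C}$ over all cells of all trees is $K\langle m-\bar m,m\rangle\le\eta\|m\|$. Therefore
$$\sum_i\|m-\bar m_i\|^2\le C\eta,\qquad \sum_{\mathcal C\text{ light}}\int_{\mathcal C}m^2f\le C\eta.\tag{4}$$

*Step 3: side lengths.* By nondegeneracy there is a cube $Q$ on which $f$, $|m|$ and all the $|\partial_jm|$ are at least some $c_0>0$. On an axis-parallel segment of length $\ell$ in $Q$, the integral of $(m-a)^2$ is at least $c_0^2\ell^3/12$ for every constant $a$.

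Suppose that $g$ is constant on each box of a partition of $Q$, and let $\ell_j(x)$ be the $j$th side of the box containing $x$. Integrating over segments gives
$$\int_Q\ell_j(x)^2\,dx\le C\|m-g\|^2.\tag{5}$$

Intersect all cells with $Q$. Let $\ell^i_j(x)$ be the resulting side lengths for tree $i$, and $\tilde\ell_j(x)$ those for the common refinement of the $K$ partitions. Apply (5) to each $\bar m_i$ and to $\bar m$, and use (4) and Markov's inequality. Each of the following then holds outside a set of volume at most $|Q|/8$:

- all $K$ cells containing $x$ are heavy (here we use that $\eta$ is small);
- $\ell^i_j(x)\le C\sqrt\eta$ for all $i$ and $j$;
- $\tilde\ell_j(x)\le C\varepsilon$ for all $j$.

Outside a further set of volume at most $|Q|/8$, the point $x$ lies at distance at least $\ell^i_j(x)/(16dK)$ from both $j$-faces of its box in tree $i$, for all $i$ and $j$. At such a point, $\tilde\ell_j(x)\ge\min_i\ell^i_j(x)/(8dK)$.

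*Step 4: counting.* All four properties hold on at least half of $Q$. There, each direction $j$ has a tree $i$ with $\ell^i_j(x)\le CK\varepsilon=C\eta$. One tree serves at least $r$ directions. Its box at $x$ comes from a heavy cell and has volume at most $C\eta^r\eta^{(d-r)/2}$.

By (3),
$$|Q|/2\le Cn\eta^2\cdot\eta^{(d+r)/2}.$$
Hence $\eta^2\ge cn^{-4/(d+r+4)}$, which is the claim. ∎

**Proof of Corollary 1.** Given the observations and the auxiliary data, the functions $\hat m_i-m$ are i.i.d. The inner product of two of them therefore has non-negative expectation. It follows that
$$\mathbb E\|\hat m-m\|^2\ge K^{-1}\mathbb E\|\hat m_1-m\|^2\ge K^{-1}R_1(n).$$
Apply Theorem 1 with one tree. ∎

### 7.3 Proofs: Branching Strips

Put $\delta(u)=\min(u,1-u)$. For $z=(u,v)$ in the open unit square, let
$$t(z)=\Big(\frac1u+\frac1{1-u}+\frac1v+\frac1{1-v}\Big)^{-1},$$
and set $t=0$ elsewhere. Inside the square, $t$ is smooth, its partial derivatives are bounded by one, and
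$$\tfrac14\min\{\delta(u),\delta(v)\}\le t(z)\le\min\{\delta(u),\delta(v)\}.$$

**Lemma 3** *Let $0<\beta<1/2$ and $\nu\ge0$. Let $a,b\in C^1([0,1]^2)$, and suppose that $a$, $b$, $1/a$, $1/b$ and the first derivatives of $a$ and $b$ are bounded by $A$ in absolute value. Let $1/H$ be a positive integer, and divide the square into pixels of side $H^2$. Each row and each column can then be divided into runs of consecutive pixels so that the following hold, with $C=C(A,\beta,\nu)$.*

*(i) Every run has length at most $CH$.*

*(ii) A row or column whose centre line is at position $s$ contains at most $CH^{-1}\delta(s)^{-\beta}$ runs.*

*(iii) Let $\bar u(z)$ be the mean of the first coordinate, under the weight $[u(1-u)]^\nu$, over the horizontal run containing $z$. Define $\bar v(z)$ in the same way from the vertical run. Then*
$$\big|a(z)(u-\bar u(z))+b(z)(v-\bar v(z))\big|\le CH^2\,t(z)^{2\beta-1}.$$

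**Proof.** After reflecting coordinates if necessary, assume $a,b>0$. Let $M\ge2$ be a large constant, to be fixed in Step 4. The constants that appear before then do not depend on it.

If $H>1/M$, one run per row and column suffices. Otherwise put
$$t_*=(MH)^{1/(1-\beta)}\le1,\qquad \tau=\max(t,t_*),\qquad \omega=H\tau^\beta .$$
The function $\omega$ will be the local width of the strips. We have
$$\omega\le H,\qquad H^2\le\omega^2/\tau=H^2\tau^{2\beta-1},\qquad \omega\le\tau/M,\tag{6}$$
with equality in the last relation where $t\le t_*$.

*Step 1: curves with the right slope.* Extend $\zeta=a/b$ to a positive $C^1$ function on the plane with $\zeta$, $1/\zeta$ and $\nabla\zeta$ bounded. For $(u,v)\in[0,1]\times\mathbb R$, take the solution of $\gamma'(s)=\zeta(s,\gamma(s))$ with $\gamma(u)=v$, and set $\psi(u,v)=\gamma(0)$. Differentiable dependence on initial conditions shows that $\psi$ is $C^1$, with
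$$c\le\psi_v\le C,\qquad \psi_u=-\zeta\psi_v .$$

*Step 2: thresholds that branch.* Put $t_q=2^{-q/\beta}$, so that $t_q<t_{q-1}/4$. Let $L\ge0$ be the largest $q$ with $t_q\ge t_*$.

Fix a non-increasing $C^1$ function $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Put $\chi_q=\chi(t/t_q)$. These functions are $C^1$ on the plane, and $1=\chi_0\ge\chi_1\ge\dots\ge\chi_L$.

Write each $\xi\in2^{-L}\mathbb Z$ as $\xi=k+\sum_{q=1}^Le_q2^{-q}$, with $k\in\mathbb Z$ and $e_q\in\{0,1\}$. Define
$$\theta_\xi=H\Big(k+\sum_{q=1}^Le_q2^{-q}\chi_q\Big),\qquad \xi^+=\xi+2^{-L}.$$
We claim that
$$0\le\theta_{\xi^+}-\theta_\xi\le2\omega,\qquad |\nabla\theta_\xi|\le C\omega/\tau.\tag{7}$$

By binary addition,
$$\theta_{\xi^+}-\theta_\xi=H\Big(2^{-q}\chi_q-\sum_{q<q'\le L}2^{-q'}\chi_{q'}\Big)$$
for some $q\ge0$. This is non-negative because the $\chi_q$ decrease in $q$.

At a given point, let $\bar q\le L$ be the largest index with $t\le t_{\bar q}$. Then $\chi_q=1$ for all $q\le\bar q$, so the difference is at most $H2^{-\bar q}=2Ht_{\bar q+1}^\beta$. Since $t_{\bar q+1}<\tau$, this is at most $2\omega$.

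Finally, $\nabla\chi_q$ vanishes unless $t_q\le t\le2t_q$, and these zones are disjoint. In zone $q$ we have $|\nabla\theta_\xi|\le CH2^{-q}/t_q\le C\omega/\tau$. This proves (7).

*Step 3: strips and runs.* By (6) and (7), $|\nabla\theta_\xi|\le C/M$. For large $M$, the function $\psi-\theta_\xi$ therefore has $v$-derivative at least $c$ and $u$-derivative at most $-c$. Its zero set is the graph of an increasing $C^1$ function $\Gamma_\xi:[0,1]\to\mathbb R$. The slope lies between two positive constants, and along the graph
$$\Gamma_\xi'=\zeta+O(\omega/\tau).\tag{8}$$

By (7), $\Gamma_\xi\le\Gamma_{\xi^+}$. Define strip $\xi$ as the set
$$\{\Gamma_\xi(u)\le v<\Gamma_{\xi^+}(u)\}=\{\theta_\xi\le\psi<\theta_{\xi^+}\}.$$
Label each pixel by the strip containing its centre. Labels are monotone along rows and along columns. The runs are the sets of pixels in a row or column that share a label.

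Let $z=(u,v)$ be the centre of a pixel with label $\xi$. Its vertical distances to the two bounding curves are
$$V^-=v-\Gamma_\xi(u),\qquad V^+=\Gamma_{\xi^+}(u)-v .$$
Both $|\psi-\theta_\xi|$ and $|\psi-\theta_{\xi^+}|$ are at most $2\omega$ at $z$, so $V^\pm\le C\omega(z)$. The slopes are bounded below. Hence the horizontal and vertical chords of the strip through $z$ both stay within some distance $C_0\omega(z)$ of $z$.

The endpoints of the runs are within $H^2$ of the endpoints of these chords, cut off at the edge of the square. So both runs have length at most $C\omega(z)$. This proves (i).

*Step 4: cancellation.* Fix $M\ge8C_0$, large enough for Step 3. Keep $z$ as above, and evaluate $\omega$, $\tau$ and $\zeta$ at $z$.

If $t(z)<t_*$, the left side of (iii) is at most $C\omega=CM\omega^2/\tau$.

Suppose instead that $t(z)\ge t_*$. On the square of half-side $C_0\omega$ around $z$, the function $t$ differs from $t(z)$ by at most $t(z)/4$. This square thus lies inside the unit square, and both chords end on the curves.

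Let $U^-$ be the distance from $z$ rightward to $\Gamma_\xi$, and $U^+$ the distance leftward to $\Gamma_{\xi^+}$. By (8) and the Lipschitz continuity of $\zeta$, both curves have slope $\zeta+O(\omega/\tau)$ in this square. Hence $V^\pm=\zeta U^\pm+O(\omega^2/\tau)$.

The displacements of $u$ and $v$ from the midpoints of the chords are $(U^+-U^-)/2$ and $(V^--V^+)/2$. Since $a=b\zeta$,
$$a\,\frac{U^+-U^-}2+b\,\frac{V^--V^+}2=O(\omega^2/\tau).$$

Replacing chords by runs moves the midpoints by $O(H^2)$. Each run is at distance at least $\tau/2$ from the ends of $[0,1]$, so the weight varies along it by a factor $1+O(\omega/\tau)$. Its weighted mean is therefore within $O(\omega^2/\tau)$ of its midpoint.

In both cases, the left side of (iii) is at most $CH^2\tau^{2\beta-1}$ at pixel centres. Moving within a pixel changes it by $O(H^2)$. It changes $\tau$ by at most a bounded factor, since $H^2\le\tau/M^2$. As $\tau\ge t$ and $2\beta-1<0$, (iii) follows.

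*Step 5: counting runs.* Fix the centre line of a row or column, at position $s$. Each curve meets it at most once. It suffices to count the distinct points at which it is met.

Say that $\xi$ has level $q$ if its last nonzero digit is $e_q$, and level $0$ if it is an integer. Assign each meeting point $z$ to a curve $\Gamma_\xi$ through it of lowest level $q$. Since $\psi$ is bounded on the square, at most $C/H$ points have level $0$.

If $q\ge1$, then $\chi_q(z)>0$. Otherwise, deleting the last digit of $\xi$ would give a curve of lower level through $z$. Thus $t(z)<2t_q<t_{q-1}$, all earlier cutoffs equal one at $z$, and
$$|\psi(z)-H\xi|\le H2^{-q}.$$
Since $\psi$ is Lipschitz, a segment of length $\Lambda$ contains at most $C(1+2^q\Lambda/H)$ points of level $q$.

These points lie within $8t_q$ of the boundary of the square. If $\delta(s)>8t_q$, they are confined to two end segments of length $8t_q$. Otherwise we take $\Lambda=1$. The total number of points is therefore at most
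$$\frac CH+CL+\frac CH\sum_{q\ge1}2^qt_q+\frac CH\sum_{q:\,8t_q\ge\delta(s)}2^q\le\frac CH\,\delta(s)^{-\beta}.$$
Here we used $2^qt_q\le2^{-q}$ and $L\le2^L\le t_*^{-\beta}\le1/H$. This proves (ii). ∎

The next lemma allows the partial derivatives to vanish.

**Lemma 4** *Let $g\in C^2([0,1]^2)$ have first and second partial derivatives bounded by $A\ge1$. Let $w\in[1/3,1/2]$ and $0<H\le1/2$. There are two trees on the square, each with at most $CH^{-3}$ cells of diameter at most $CH$, whose cell centres $c_1(z)$ and $c_2(z)$ satisfy*
$$\int_{[0,1]^2}\big[\nabla g(z)\cdot\big(z-wc_1(z)-(1-w)c_2(z)\big)\big]^2dz\le CH^4 .$$
*The constant depends only on $A$.*

**Proof.** Write $E(z)$ for the expression in square brackets. Starting from the unit square, split a square of side $\rho$ into four, unless $\rho\le H$ or both $|g_u|$ and $|g_v|$ are at least $2A\rho$ at its centre. Both trees begin with this subdivision.

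On a square of side $\rho$, each partial derivative is within $A\rho$ of its central value. The unit square is split, so every final square has a parent that was split. On a final square of side $\rho$, one of the two partial derivatives is therefore at most $6A\rho$ in absolute value throughout.

We treat each final square with at most $C\rho^2H^{-3}$ cells of diameter at most $CH$, so that the average of $E^2$ over it is at most $CH^4$. Summing over the final squares then proves the lemma.

*Case $\rho\le H$.* Here $\rho>H/2$. Say that $|g_u|\le6A\rho$. In both trees, cut the square into $\lceil1/H\rceil$ equal horizontal slices. Then $|E|\le CH^2$, and the number of cells is at most $C\rho^2H^{-3}$.

*Case $\rho>H$.* Let $\alpha\le\alpha'$ be the absolute values of the partial derivatives at the centre, say with $\alpha$ belonging to $g_u$. Then $2A\rho\le\alpha\le6A\rho$. Throughout the square, each partial derivative lies between $1/2$ and $3/2$ times its central value.

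Cut the square into $k=\lceil\alpha'/\alpha\rceil\le C/\rho$ horizontal slabs of size $\rho\times(\rho/k)$. Map a slab affinely onto the unit square, and let $\tilde g$ be $g/\rho^2$ in the new coordinates. Both $|\tilde g_u|=|g_u|/\rho$ and $|\tilde g_v|=|g_v|/(k\rho)$ lie in $[A/2,9A]$. The second derivatives of $\tilde g$ are bounded by $A$.

Apply Lemma 3 with
$$a=w\tilde g_u,\qquad b=(1-w)\tilde g_v,\qquad \nu=0,\qquad\beta=\tfrac13,\qquad \tilde H=1/\lceil\rho/H\rceil .$$
The first tree splits the slab into rows and each row into its runs. The second does the same with columns.

By (i), the cells have diameter at most $C\rho\tilde H\le CH$ in the original coordinates. Summing (ii) over rows or columns gives at most $C\tilde H^{-3}$ cells per slab. The square thus has at most $Ck\rho^3H^{-3}\le C\rho^2H^{-3}$ cells.

The short sides of the cells have length $\tilde H^2$ in the new coordinates, so (iii) gives
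$$|E|\le C\rho^2\tilde H^2t^{-1/3}\le CH^2t^{-1/3},$$
with $t$ evaluated in the new coordinates. Since $t^{-2/3}$ is integrable, the average of $E^2$ is at most $CH^4$. ∎

### 7.4 Proofs: Optimal Forests

**Proof of Theorem 2.** Let $1/H\ge2$ be an integer and put $w=\lfloor K/2\rfloor/K$. We build two trees. The forest consists of $\lfloor K/2\rfloor$ copies of the first and $\lceil K/2\rceil$ copies of the second.

If $d$ is odd, both trees first cut $x_*$ into slices of width $H^2$. In each slice, apply Lemma 4 to each of $g_1,\dots,g_J$, with $x_*$ fixed at the centre of the slice. The first tree is the product of the $J$ first planar trees, and the second is the product of the $J$ second ones. A product of trees is again a tree.

All cells have diameter at most $CH$. Each tree has at most $CH^{-3J}$ cells if $d$ is even, and at most $CH^{-3J-2}$ if $d$ is odd. In both cases this is $CH^{-(d+\lceil d/2\rceil)}$.

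By the chain rule, the gradient of $m$ in the $k$th pair of coordinates is a bounded multiple of the gradient of $g_k$ in that pair. The coordinate $x_*$ contributes $O(H^2)$ to $\nabla m(x)\cdot(x-\bar c(x))$, and so does fixing its value. Lemma 4 therefore gives
$$\int_{[0,1]^d}\big[\nabla m(x)\cdot(x-\bar c(x))\big]^2dx\le CH^4.\tag{9}$$

By Lemmas 1 and 2,
$$R(\mathcal F,n)\le CH^4+CH^{-(d+\lceil d/2\rceil)}/n .$$
Take $H\asymp n^{-1/(d+\lceil d/2\rceil+4)}$. If $K=2$ or $d=2$, then $\lceil d/K\rceil=\lceil d/2\rceil$, and Theorem 1 gives the matching lower bound. ∎

**Proof of Theorem 3.** A non-constant index model is nondegenerate, so Theorem 1 gives the lower bound.

For the upper bound, put $r=\lceil d/K\rceil$ and $K'=\min(K,d)$. Choose $\beta\in(0,1/2)$ with
$$4\beta+\nu>1,\qquad \beta(K'-1)<1.\tag{10}$$
If $\nu\ge1$, any sufficiently small $\beta$ will do. If $K'\le4$, take $\beta=3/10$.

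*Construction.* Divide the coordinates into $r$ non-empty groups of size at most $K'$. Give every tree one *thin* coordinate from each group, in such a way that every coordinate is thin in at least one tree. Let $w_j\ge1/K$ be the fraction of trees in which $j$ is thin.

Let $1/H$ be an integer. For each unordered pair $\{j,l\}$ within a group, apply Lemma 3 once, in the plane $(u,v)=(x_j,x_l)$, with
$$a=w_l\,g_j'(x_j),\qquad b=w_j\,g_l'(x_l).$$
Write $\bar x_{j|l}$ and $\bar x_{l|j}$ for the resulting means $\bar u$ and $\bar v$.

Each tree first cuts its thin coordinates into intervals of length $H^2$. Consider any other coordinate $j$, and let $l$ be the tree's thin coordinate in the group of $j$. The interval containing $x_l$ selects a row of the pattern for $\{j,l\}$. The tree cuts $x_j$ into the runs of that row. These cuts define a tree, and its cells have diameter at most $CH$.

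*Number of cells.* By Lemma 3(ii), a group $G$ multiplies the number of cells by at most
$$\sum_s\big(CH^{-1}\delta(s)^{-\beta}\big)^{|G|-1}\le CH^{-(|G|+1)}.$$
The sum is over the midpoints $s$ of the $H^{-2}$ thin intervals, and the inequality uses the second part of (10). Each tree therefore has at most $CH^{-(d+r)}$ cells.

*Bias.* The weight $\pi$ is a product, so the $j$th coordinate of a centroid depends only on the $j$th side of the cell. Thin sides contribute $O(H^2)$. For $l\ne j$ in the same group, the $j$th coordinate of the centroid is $\bar x_{j|l}$ in the fraction $w_l$ of trees where $l$ is thin. Thus
$$\nabla m(x)\cdot(x-\bar c(x))=\varphi'\Big(\sum_jg_j(x_j)\Big)\sum_{\{j,l\}}\Big[w_lg_j'(x_j)(x_j-\bar x_{j|l})+w_jg_l'(x_l)(x_l-\bar x_{l|j})\Big]+O(H^2),$$
where the sum is over pairs within a group.

By Lemma 3(iii), each bracket is at most
$$CH^2\big(\delta(x_j)^{2\beta-1}+\delta(x_l)^{2\beta-1}\big)$$
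in absolute value. This has $L^2(f)$ norm at most $CH^2$, because $4\beta-2+\nu>-1$ by (10).

Lemmas 1 and 2 now give $R(\mathcal F,n)\le CH^4+CH^{-(d+r)}/n$. Take $H\asymp n^{-1/(d+r+4)}$. ∎

**Proof of Theorem 4.** Let $1/H\ge2$ be an integer, and cut the cube into subcubes of side $H$. Rescale a subcube with centre $x^0$ onto the unit cube. There, use the trees from the proof of Theorem 2, at scale $H$, for the linear function with gradient $\nabla m(x^0)$. The constants are uniform over the subcubes because $\nabla m$ is bounded.

In the original coordinates the cells have diameter at most $CH^2$. By (9), the root mean square of $\nabla m(x^0)\cdot(x-\bar c(x))$ over the subcube is at most $CH^3$. Replacing $\nabla m(x^0)$ by $\nabla m(x)$ changes this expression by at most $CH\cdot H^2$. Lemma 2 then gives $\|m-\bar Pm\|\le CH^3$.

Each tree has at most $CH^{-d}H^{-(d+\lceil d/2\rceil)}$ cells. By Lemma 1,
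$$R(\mathcal F,n)\le CH^6+CH^{-(2d+\lceil d/2\rceil)}/n .$$
Take $H\asymp n^{-1/(2d+\lceil d/2\rceil+6)}$. ∎

### 7.5 Proofs: Forests Built from Data

**Proof of Theorem 5.** The partitions in Section 7.4 do not depend on $f_0$ or on the noise. Their bounds on $\|m-\bar Pm\|$ and on the number of cells are uniform over $\mathcal M$.

We use Theorem 11.3 of Györfi et al. (2002). It states that if $|m|\le A$ and $\operatorname{Var}(Y|X)\le B^2$, then the least squares estimate over a linear space $V$, truncated at $\pm A$, has expected squared $L^2(f)$ error at most
$$C\max(A^2,B^2)\frac{(1+\log n)\dim V}{n}+8\inf_{g\in V}\|g-m\|^2 .$$

Let $V$ consist of the piecewise affine functions on a regular grid of mesh $h$. Then $\dim V\le Ch^{-d}$, and the infimum is at most $Ch^4$. With the best choice of $h$, the auxiliary sample yields an estimate $m^\circ$ such that
$$\mathbb E\|m^\circ-m\|^2\le C\Big(\frac{1+\log n}{n}\Big)^{4/(d+4)}.\tag{11}$$

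Fix a sequence that is dense in $\mathcal M$ in the uniform norm. Let $\tilde m$ be its first member whose $L^2(\pi)$ distance to $m^\circ$ is within $1/n$ of the infimum over $\mathcal M$. The norms of $L^2(\pi)$ and $L^2(f)$ are equivalent, so $\tilde m$ also satisfies (11).

Build the forest of Section 7.4 for $\tilde m$. It is honest. The operator $I-\bar P$ is an average of orthogonal projections, so
$$\|m-\bar Pm\|\le\|\tilde m-\bar P\tilde m\|+\|m-\tilde m\| .$$

Apply Lemma 1 conditionally on the auxiliary sample, and take expectations. The result is the upper bound of the relevant theorem plus a multiple of the right side of (11). This extra term is of smaller order, because $4/(d+4)$ is strictly larger than each of the exponents in Theorems 2–4. ∎
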